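# A short proof of the robustness certificate for equilibria in generalized aggregative games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the a-posteriori certificate of Fabiani, Margellos and Goulart for the whole set of variational equilibria of a monotone aggregative game with sampled coupling constraints. We give a short, self-contained proof that needs no description of the equilibrium set. The main step shows that, almost surely, sampling creates no new equilibria. For a symmetric game matrix this takes three lines and no non-degeneracy assumption. For a general monotone game it follows from one induction, based on deleting constraints that are slack at an equilibrium. A union bound then gives the certificate. Finally, an example shows how non-degeneracy has to be understood in the nonsymmetric case.

## I. Introduction

Generalized Nash equilibrium problems (GNEPs) model selfish agents whose decisions are tied by shared constraints [1]. When these constraints are known only through data, one would like to know whether the equilibria computed from the data survive a new realization of the uncertainty. The scenario approach [2] answers such questions without knowledge of the distribution. Its a-posteriori form [3] bounds the risk of a decision in terms of the number of samples needed to reproduce it.

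In games, this approach has been developed in two directions. The first certifies a single equilibrium [4], [5]. The second certifies a set, either the feasible region [6], [7] or the set of variational generalized Nash equilibria (v-GNE) [8], [9].

Our subject is the main result of Fabiani, Margellos and Goulart [8, Th. 1]. Its difficulty is that adding a constraint to a game may create equilibria as well as remove them. The proof in [8] handles this with the polyhedral description of solutions to affine variational inequalities [10], [11] and a normal-cone analysis of boundary equilibria, and then invokes [3, Th. 1]. The closest related proof is in the companion paper [9]. It assumes instead that all solution sets have the same affine hull, and treats their relative interior and boundary points separately. The contributions of this note are the following.

- We prove [8, Th. 1] directly from the inequality defining a v-GNE. The only analytic tools are the finite intersection property of compact sets and Fatou's lemma (§III).
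- For a symmetric game matrix, we remove the non-degeneracy assumption (§III).
- The non-degeneracy assumption in [8] has two readings when a sample carries several inequalities. We prove the theorem under one, and show that for nonsymmetric games it is false under the other (§IV).

Several ingredients are classical. Identity (3) below is standard for monotone problems [10, §§2.3–2.4], and the symmetric case is the usual argument for paramonotone mappings [12]. Deleting slack constraints by moving along a segment is familiar from convex programming. The union bound is the sample compression argument of [13] and [3], applied to sets as in [6], [7]. The plan of showing that equilibrium sets are nested comes from [8]. What is new, to our knowledge, is the induction that proves Lemma 2(ii), together with the example.

*Notation.* The interior and boundary of a subset of $\mathbb R^n$ are denoted by $\operatorname{int}(\cdot)$ and $\operatorname{bdry}(\cdot)$. As in [8], $A\succcurlyeq0$ ($A\succ0$) means that $A$ is symmetric and positive semidefinite (definite). The letters $R,S,T$ stand for finite, possibly empty, sets of scenarios. As is customary in scenario theory, the events whose probabilities we take are assumed measurable.

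## II. Setup and problem statement

We first recall the game, then record two elementary properties of its equilibria and state the assumptions.

### A. Scenario-based aggregative game

Each of $N$ agents chooses $x_i$ in a polytope $\mathcal X_i$ and has cost

$$
J_i(x)=\tfrac12x_i^\top Q_ix_i+\Big(\tfrac1N\sum_{j\ne i}C_{i,j}x_j+q_i\Big)^{\!\top}x_i,\qquad Q_i\succ0 .
$$

The set $\mathcal X:=\prod_i\mathcal X_i\subseteq\mathbb R^n$ is compact and convex. Stacking the gradients $\nabla_{x_i}J_i$ gives the game mapping $F(x)=Mx+q$. Throughout, $F$ is monotone, that is, $M+M^\top\succcurlyeq0$.

An uncertain parameter $\delta\in\Delta$ with law $\mathbb P$ imposes $m$ coupling inequalities,

$$
\mathcal X_\delta:=\{x\in\mathbb R^n\mid A(\delta)x\le b(\delta)\}.
$$

For finite $S\subseteq\Delta$, the feasible set and the set of v-GNE are

$$
\mathcal X_S:=\mathcal X\cap\bigcap_{\delta\in S}\mathcal X_\delta,\qquad
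\Omega_S:=\{x\in\mathcal X_S\mid (y-x)^\top F(x)\ge0\ \ \forall y\in\mathcal X_S\}. \tag{1}
$$

Let $\delta_K=(\delta^{(1)},\dots,\delta^{(K)})$ be $K$ independent samples from $\mathbb P$, indexed by $\mathcal K:=\{1,\dots,K\}$. We write $\Omega_0$, $\Omega_\delta$ and $\Omega_K$ for $\Omega_S$ when $S$ is, respectively, $\emptyset$, $\{\delta\}$ and $\{\delta^{(1)},\dots,\delta^{(K)}\}$.

**Definition 1** [8, Def. 2]. A set $\Omega$ has violation probability

$$
V(\Omega):=\mathbb P\{\delta\in\Delta\mid\Omega\not\subseteq\Omega_\delta\}.
$$

The goal is to bound $V(\Omega_K)$ with high confidence.

### B. Two properties of v-GNE

By (1), an equilibrium that satisfies a new constraint remains an equilibrium:

$$
\Omega_T\cap\mathcal X_\delta\subseteq\Omega_{T\cup\{\delta\}}. \tag{2}
$$

Next, if $x,z\in\Omega_S$, then (1) and monotonicity give

$$
0\le(z-x)^\top F(x)\le(z-x)^\top F(z)\le0 .
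$$

In particular $(z-x)^\top M(z-x)=0$. Since $M+M^\top\succcurlyeq0$, we obtain

$$
(z-x)^\top F(x)=0,\qquad (M+M^\top)(z-x)=0\qquad\text{for all }x,z\in\Omega_S. \tag{3}
$$

### C. Assumptions

**Assumption 1** [8, Ass. 1]. For every finite $S\subseteq\Delta$ and every $\delta\in\Delta$, we have $\Omega_S\cap\mathcal X_\delta\ne\emptyset$.

By (3), $(M+M^\top)x$ takes a single value $c$ on $\Omega_0$. Put

$$
\mathcal L:=\{x\in\mathbb R^n\mid(M+M^\top)x=c\}.
$$

**Assumption 2** (cf. [8, Ass. 2]). For every $x\in\mathcal L$, we have $\mathbb P\{\delta\mid x\in\operatorname{bdry}(\mathcal X_\delta)\}=0$.

**Remark 1.** In [8], non-degeneracy is written as

$$
\mathbb P\{\delta\mid A(\delta)x-b(\delta)=(M+M^\top)x-c\}=0\qquad\text{for all }x\in\mathbb R^n. \tag{4}
$$

The two sides of the inner equation have $m$ and $n$ entries, so (4) needs interpretation. We use it only on $\mathcal L$, where the right side vanishes. For $m=1$, as in the example of [8], it implies Assumption 2. It does so for every $m$ when read inequality by inequality, since some inequality is tight at each boundary point. This reading matches its role in [8], which is to exclude boundary points lying in $\mathcal L$.

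One could instead read (4) as a single vector equation. For symmetric $M$, the setting of [8, Lemma 1 and Rem. 1], the choice is immaterial, because we will not need non-degeneracy at all. For nonsymmetric $M$, the vector reading makes the theorem false (§IV). □

## III. Probabilistic feasibility of the set of equilibria

We first show that $\Omega_K\subseteq\Omega_0$ almost surely, and then derive the certificate.

### A. Sampling creates no new equilibria

Let

$$
D(x):=\{\delta\in\Delta\mid x\in\operatorname{int}(\mathcal X_\delta)\},\qquad p(x):=\mathbb P(D(x)).
$$

Thus $D(x)$ collects the scenarios that are slack at $x$. Our first lemma deletes scenarios that are slack at an equilibrium.

**Lemma 1.** Let $T\subseteq R$, $z\in\Omega_R$ and $S\subseteq D(z)$. Then $\Omega_{T\cup S}\cap\mathcal X_R\subseteq\Omega_T$.

*Proof.* Take $x\in\Omega_{T\cup S}\cap\mathcal X_R$. Monotonicity and $z\in\Omega_R$ give $(z-x)^\top F(x)\le(z-x)^\top F(z)\le0$. Let $y\in\mathcal X_T$. Since $S\subseteq D(z)$ is finite, $(1-t)z+ty\in\mathcal X_{T\cup S}$ for some $t\in(0,1)$. Testing $x$ against this point in (1) yields

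$$
0\le(1-t)(z-x)^\top F(x)+t(y-x)^\top F(x)\le t(y-x)^\top F(x).
$$

Hence $x\in\Omega_T$. ∎

**Lemma 2.** Let Assumption 1 hold.

(i) If $M$ is symmetric, or $M+M^\top\succ0$, then $\Omega_K\subseteq\Omega_0$ for every $\delta_K$.

(ii) If Assumption 2 holds, then $\Omega_K\subseteq\Omega_0$ almost surely.

*Proof.* (i) Take $x\in\Omega_{T\cup\{\delta\}}$ and $z\in\Omega_T\cap\mathcal X_\delta$. By (2) and (3), $F(x)=F(z)$, and $(y-x)^\top F(x)=(y-z)^\top F(z)\ge0$ for all $y\in\mathcal X_T$. Thus $\Omega_{T\cup\{\delta\}}\subseteq\Omega_T$, and we iterate.

(ii) Define

$$
\alpha:=\sup_{z\in\Omega_0}p(z),\qquad \mathcal C:=\{x\in\mathcal X\cap\mathcal L\mid p(x)\le\alpha\}.
$$

Interiors are open, so $p$ is lower semicontinuous by Fatou's lemma, and $\mathcal C$ is compact. For every event $E\subseteq\Delta$,

$$
\mathcal C\cap\mathcal X_S\ne\emptyset\ \text{ for all finite }S\subseteq E\quad\Longrightarrow\quad\mathbb P(E)\le\alpha. \tag{5}
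$$

Indeed, by the finite intersection property, some $x\in\mathcal C$ lies in $\mathcal X_\delta$ for all $\delta\in E$. Assumption 2 then gives $\mathbb P(E)\le p(x)\le\alpha$.

We show by induction that $\Omega_T\subseteq\mathcal C$ for every finite $T$. For $T=\emptyset$ this holds by definition. Suppose it holds for $T$, and let $z\in\Omega_{T\cup\{\delta\}}$. By Assumption 1 and (2), $\Omega_{T\cup\{\delta\}}$ meets $\Omega_T\subseteq\mathcal L$, so $z\in\mathcal L$ by (3). For every finite $S\subseteq D(z)$, Assumption 1 and Lemma 1 with $R=T\cup\{\delta\}$ give

$$
\emptyset\ne\Omega_{T\cup S}\cap\mathcal X_\delta\subseteq\Omega_T\cap\mathcal X_S\subseteq\mathcal C\cap\mathcal X_S .
$$

By (5) with $E=D(z)$, we get $p(z)\le\alpha$. Thus $z\in\mathcal C$, which completes the induction.

Now every $\mathcal C\cap\mathcal X_S$ contains the nonempty set $\Omega_S$, so (5) with $E=\Delta$ gives $\alpha=1$. For fixed $z\in\Omega_0$, all $K$ samples lie in $D(z)$ with probability $p(z)^K$. In that case Lemma 1 with $T=R=\emptyset$ gives $\Omega_K\subseteq\Omega_0$. This inclusion therefore has probability at least $\sup_{z\in\Omega_0}p(z)^K=1$. ∎

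**Remark 2.** The last step in the proof of [8, Lemma 2] discards a set of boundary points that depends on the samples, whereas (4) concerns one fixed point at a time. The argument above avoids this issue. It uses Assumption 2 only in (5), at points chosen independently of the samples. □

### B. The a-posteriori certificate

For $I\subseteq\mathcal K$, let $\Omega(I)$ be the set $\Omega_S$ with $S=\{\delta^{(k)}\mid k\in I\}$.

**Definition 2** [3, Def. 2]. The set $I\subseteq\mathcal K$ indexes a *support subsample* if $\Omega(I)=\Omega_K$.

Let $\Upsilon_K$ be any rule that selects such a set $I$ from $\delta_K$, not necessarily a minimal one, and put $s_K:=|\Upsilon_K(\delta_K)|$.

**Theorem 1** (cf. [8, Th. 1]). Suppose that Assumptions 1 and 2 hold. Given $\beta\in(0,1)$, let $\varepsilon:\{0,\dots,K\}\to[0,1]$ satisfy

$$
\varepsilon(K)=1,\qquad\sum_{h=0}^{K-1}\binom Kh(1-\varepsilon(h))^{K-h}=\beta .
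$$

Then, for every rule $\Upsilon_K$,

$$
\mathbb P^K\{\delta_K\in\Delta^K\mid V(\Omega_K)>\varepsilon(s_K)\}\le\beta. \tag{6}
$$

Assumption 2 can be omitted if $M$ is symmetric or $M+M^\top\succ0$.

*Proof.* Put $W(\Omega):=\mathbb P\{\delta\mid\Omega\not\subseteq\mathcal X_\delta\}$. By (2), a subset of $\Omega_0$ is contained in $\Omega_\delta$ exactly when it is contained in $\mathcal X_\delta$. Hence Lemma 2 gives $V(\Omega_K)=W(\Omega_K)$ almost surely.

For $I\subsetneq\mathcal K$, let $B_I$ be the event that

$$
W(\Omega(I))>\varepsilon(|I|)\qquad\text{and}\qquad\Omega(I)\subseteq\mathcal X_{\delta^{(k)}}\ \text{ for all }k\in\mathcal K\setminus I .
$$

Conditioning on the samples indexed by $I$ fixes $\Omega(I)$. The other samples are independent, and each satisfies the inclusion with probability $1-W(\Omega(I))$. Therefore $\mathbb P^K(B_I)\le(1-\varepsilon(|I|))^{K-|I|}$.

If $W(\Omega_K)>\varepsilon(s_K)$, then $s_K<K$ because $\varepsilon(K)=1$. Moreover, $B_I$ occurs for $I=\Upsilon_K(\delta_K)$, since $\Omega(I)=\Omega_K$ satisfies every sampled constraint. The probability in (6) is thus at most

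$$
\sum_{I\subsetneq\mathcal K}\mathbb P^K(B_I)\le\sum_{h=0}^{K-1}\binom Kh(1-\varepsilon(h))^{K-h}=\beta .\qquad∎
$$

**Remark 3.** By (2), $W(\Omega_K)$ is the probability that some point of $\Omega_K$ stops being an equilibrium when a new scenario is *added* to the $K$ observed ones. The proof therefore also covers this notion of violation, which is discussed in [9]. □

## IV. Illustrative example

We show that (6) can fail for nonsymmetric $M$ if (4) is read as a single vector equation. Take three agents with $x_i\in[-1,1]$ and $J_i=\frac12x_i^2+2x_ix_{i+1}$, with indices modulo 3. Then $q=0$ and

$$
M=\begin{bmatrix}1&2&0\\0&1&2\\2&0&1\end{bmatrix}.
$$

Every entry of $M+M^\top$ equals 2, so $F$ is monotone. The vectors $a:=(1,1,-2)^\top$ and $u:=(1,-1,0)^\top$ satisfy $a^\top u=0$ and $Mu=-a$. Let $\delta$ be uniform on $[-1,1]$, and set

$$
\mathcal X_\delta:=\{x\mid\delta\,a^\top x\le0,\ \ x_1\le2,\ \ x_1\le3\},
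$$

so that $m=n=3$.

The origin lies in every $\Omega_S$ and every $\mathcal X_\delta$, so Assumption 1 holds and $c=0$. The vector equation in (4) is never satisfied, since the last two entries of its left side differ and those of its right side agree. Hence (4) holds in the vector reading, although Assumption 2 fails at the origin.

Take $K=3$. With probability $3/4$ the samples include both signs. The feasible set is then $\{x\in\mathcal X\mid a^\top x=0\}$, and we let $\Upsilon_K$ select two samples of opposite sign, so that $s_K=2$. Both $u$ and $-u$ lie in $\Omega_K$, because $F(\pm u)=\mp a$ is orthogonal to the feasible set. However, testing (1) with $y=(0,0,1)^\top$ shows that $-u\notin\Omega_\delta$ for $\delta>0$. Testing with $-y$ shows that $u\notin\Omega_\delta$ for $\delta<0$. Thus $V(\Omega_K)=1$.

Finally, take $\beta=1/2$ and split it equally among the three terms of the sum in Theorem 1. This gives $\varepsilon(2)=17/18<1$, so the left side of (6) is at least $3/4>\beta$.

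## V. Conclusion and outlook

The certificate of [8] follows from two facts: sampling almost surely creates no new equilibria, and a set reproduced by few samples is unlikely to be cut by a fresh one. Neither requires a representation of the equilibrium set.

In the proof of Lemma 2(ii), the affine form of $F$ serves only to confine the equilibria to $\mathcal L$. If Assumption 2 is imposed at every point of $\mathcal X$, the same proof with $\mathcal L=\mathbb R^n$ gives (6) for any monotone $F$, compact convex $\mathcal X$ and closed convex sets $\mathcal X_\delta$ satisfying Assumption 1. How far Assumption 1 can be weakened is a natural question for further work.
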